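# Discretization Rates without Slater Conditions for Programs with Moment-Robust Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zhang approximated programs with distributionally robust second order dominance constraints by restricting a moment ambiguity set to $N$ points of $\mathbb R^m$. They proved convergence for a compact support and a continuous, strictly feasible moment system. We obtain rates for points chosen according to the data, with no Slater condition on the $l$ moment constraints. (a) If a moment of order $q>1$ is bounded over the ambiguity set, the set can be approximated under the Kantorovich metric at the rate $N^{-2/(2m+l-1)}$ for measurable moment functions and $N^{-1/m}$ for semialgebraic ones. The support may be unbounded. (b) For bounded semialgebraic data and an outcome that is uniformly Lipschitz and semiconcave in the random vector, the robust constraint function can be approximated at the rate $N^{-2/m}$. (c) For semialgebraic data satisfying an integrability condition and an outcome that is concave and piecewise affine in the decision, a nonempty feasible set can be approximated at the rate $N^{-2/(m+1)}$, even if the dominance constraint is not relaxed. None of the four exponents can be increased over its class of problems.

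**Key words.** Second order dominance, moment ambiguity set, Kantorovich metric, constraint qualification, stability analysis

## 1 Introduction

We study the program

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad v(x):=\sup_{t\in T}\sup_{P\in\mathcal P}\mathbb E_P[H(x,t,\xi)]\le\tau, \tag{1.1}$$

where

$$H(x,t,\xi):=(t-G(x,\xi))_+-(t-Y(\xi))_+ .$$

Here $X\subset\mathbb R^n$ is nonempty, convex and compact, $T\subset\mathbb R$ is a nonempty set of thresholds, $\tau\ge0$, and $\xi$ takes values in a Borel set $\Xi\subset\mathbb R^m$. The outcome $G$ and the benchmark $Y$ are Borel in $\xi$, and $f$ and $G$ are continuous in $x$. The ambiguity set is

$$\mathcal P:=\{P:\ \varphi\text{ is }P\text{-integrable and }\mathbb E_P[\varphi(\xi)]\in\mathcal K\}, \tag{1.2}$$

with $\varphi:\Xi\to\mathbb R^l$ Borel, $l\ge1$, and $\mathcal K\subset\mathbb R^l$ convex. We always assume $\mathcal P\ne\emptyset$. For $\tau=0$ and $T=\mathbb R$, the constraint is the robust second order dominance of Dentcheva and Ruszczyński [6]. For $\tau>0$ we call the program *relaxed*.

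Given a set $\Xi^N\subset\Xi$ of at most $N$ *nodes* and a set $T^N\subset T$, put $\mathcal P_N:=\{P\in\mathcal P:P(\Xi^N)=1\}$. The discretized program is

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad v_N(x):=\sup_{t\in T^N}\sup_{P\in\mathcal P_N}\mathbb E_P[H(x,t,\xi)]\le\tau. \tag{1.3}$$

Guo, Xu and Zhang [7, Theorems 2.2 and 3.2] showed that $\mathcal P_N$ converges to $\mathcal P$, and (1.3) to (1.1), as the nodes become dense. They take $\mathcal K=\mathbb R^l_-$, $\Xi$ compact and $\varphi$ continuous, and they impose the Slater condition that $\mathbb E_{P_0}[\varphi]<0$ for some $P_0$. They give no rate and leave unbounded supports open.

Liu, Pichler and Xu [9] bounded the distance between $\mathcal P_N$ and $\mathcal P$ by a multiple of the mesh size, using a Hoffman lemma under a Slater condition. Liu, Yuan and Zhang [10] treated equality and inequality moment conditions through Hoffman constants. Chen and Jiang [5] studied stability of robust dominance constraints. For Wasserstein balls, Mei, Liu and Chen [11] bounded the error in the feasible set linearly in the mesh size, under a Slater condition on the dominance constraint.

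An estimate that is linear in the mesh size gives at best $N^{-1/m}$ when $\Xi$ has interior points, and the constants above deteriorate as the constraints approach degeneracy. For the unrelaxed program, degeneracy is built in: if $T$ contains a point $t\le\inf Y$, then $v\ge0$ on $X$, so no Slater point exists.

The earlier estimates concern given nodes, whereas we choose the nodes. Our contributions are as follows.

- Under a uniform moment bound of order $q>1$, we find the optimal worst-case rate for approximating $\mathcal P$. It is $N^{-2/(2m+l-1)}$ for general $\varphi$ and $N^{-1/m}$ for semialgebraic $\varphi$ (Theorem 2.1). Compactness, continuity and the Slater condition are all removed. For compact $\Xi$ and continuous $\varphi$, we also characterize the node sequences for which $\mathcal P_N$ converges to $\mathcal P$ (Proposition 2.1).
- For bounded semialgebraic data and Lipschitz semiconcave outcomes, we approximate $v$ at the optimal rate $N^{-2/m}$, despite the kinks of $H$ (Theorem 3.1). The feasible set inherits this rate if $G$ is concave in $x$, $\tau>0$, and the unrelaxed program is feasible.
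- For integrable semialgebraic data and concave piecewise affine outcomes, we approximate a nonempty feasible set at the rate $N^{-2/(m+1)}$ for any $\tau\ge0$, with no constraint qualification (Theorem 3.2). At $\tau=0$ no larger exponent holds for all such problems (Theorem 3.3).

The constants do not involve Slater or Hoffman constants. The ingredients we borrow are bases of nearly maximal volume, also called barycentric spanners [2], affine normalization as used for coresets [1], mean-preserving rounding as in dual quantization [12], and the cellular Yomdin–Gromov lemma of Binyamini and Novikov [3]. Second order grid errors for smooth semi-infinite programs, under regularity conditions, go back to Still [15].

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\mathbb D$ and $\mathbb H$ for the deviation and the Hausdorff distance between sets. The feasible set, optimal value and solution set of (1.1) are $\mathcal F,\vartheta,S$, and those of (1.3) are $\mathcal F_N,\vartheta_N,S_N$. Thus $\mathcal F\subset\mathcal F_N$. The letters $C,c$ denote positive constants that may change from line to line.

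## 2 Discrete approximation of sets of measures

Let $\mathscr L$ be the set of 1-Lipschitz functions on $\mathbb R^m$ that vanish at the origin. The Kantorovich metric is

$$d_K(P,Q):=\sup_{g\in\mathscr L}\big(\mathbb E_P[g]-\mathbb E_Q[g]\big).$$

The associated deviation and Hausdorff distance are $\mathbb D_K$ and $\mathbb H_K$, with $\mathbb H_K(\mathcal P,\emptyset)=\infty$.

We repeatedly use Richter's theorem [13]: given $k$ integrable functions and a finite nonnegative measure, some nonnegative measure with at most $k$ atoms gives them the same integrals. Let $\mathcal P^\circ$ consist of the members of $\mathcal P$ supported on at most $l+2$ points. Then, for each $P\in\mathcal P$ and each $P$-integrable $g$, some $P'\in\mathcal P^\circ$ has $\mathbb E_{P'}[g]=\mathbb E_P[g]$.

A semialgebraic set has *complexity* at most $\beta$ if it is a Boolean combination of at most $\beta$ polynomial inequalities, of degree at most $\beta$, in at most $\beta$ variables. The complexity of a map is that of its graph. The coefficients play no role. By the Tarski–Seidenberg theorem, a first order formula of bounded length, built from such sets and arbitrary real constants, defines a set of bounded complexity. This applies to every auxiliary semialgebraic set below. Also, semialgebraic maps do not increase dimension.

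### 2.1 Correction and rounding

The first lemma replaces the Slater condition. It provides a norm in which all weighted atoms are bounded and all small moment errors can be corrected with little mass.

**Lemma 2.1** *Let $\Phi:\Omega\to\mathbb R^k$ be a map and $\mathcal Q$ a family of finitely supported nonnegative measures on $\Omega$. Suppose that*

$$A:=\{\nu(\{s\})\Phi(s):\nu\in\mathcal Q,\ s\in\Omega\}$$

*is bounded and spans a space $V$ of dimension $r\ge1$. Then there are a basis of $V$, with associated maximum norm $|\cdot|_V$, and $\nu_1,\dots,\nu_r\in\mathcal Q$, with sum $\bar\nu$, such that:*

*(i) $|a|_V\le2$ for all $a\in A$;*

*(ii) if $e\in V$ and $|e|_V\le\eta$, then some measure $\rho$ with $0\le\rho\le2\eta\bar\nu$ satisfies $\int\Phi\,d\rho=e+\eta\int\Phi\,d\bar\nu$.*

**Proof.** Choose $a_j=\nu_j(\{s_j\})\Phi(s_j)\in A$, $j=1,\dots,r$, whose absolute determinant in $V$ is at least half its supremum over $A^r$. These vectors form a basis, and Cramer's rule gives (i). For $e=\sum_je_ja_j$, the measure

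$$\rho:=\sum_{j=1}^r\big(\eta\nu_j+e_j\nu_j(\{s_j\})\delta_{s_j}\big)$$

satisfies (ii). ■

Until Section 3.2 we take $\Omega=\Xi$, $\Phi=(1,\varphi)$ and $\mathcal Q\subset\mathcal P^\circ$. The support $\Xi^*$ of $\bar\nu$ then has at most $(l+1)(l+2)$ points.

**Corollary 2.1** *In this setting, let $P\in\mathcal P$ and let $\mu\ge0$ be finitely supported in $\Xi$. Suppose that $e:=\int\Phi\,d(P-\mu)$ lies in $V$ and $|e|_V\le\eta$. Then some $Q\in\mathcal P$ supported on $\operatorname{supp}\mu\cup\Xi^*$ satisfies, for every Borel function $g$,*

$$\Big|\mathbb E_Q[g]-\int g\,d\mu\Big|\le3r\eta\sup_{P'\in\mathcal P}\mathbb E_{P'}[|g|].$$

**Proof.** Put $Q:=(\mu+\rho)/(1+r\eta)$. It has the same $\Phi$-moments as $(P+\eta\bar\nu)/(1+r\eta)$, which is a convex combination of members of $\mathcal P$. Hence $Q\in\mathcal P$. The estimate follows from $Q-\mu=\rho-r\eta Q$. ■

For general moment functions we select nodes by convex approximation.

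**Lemma 2.2** *Let $W$ be a finite set of nonzero vectors in a space of dimension $r\le l+1$ with norm $\|\cdot\|_*$, and let $\epsilon\in(0,1]$. There is $W'\subset W$ with $\#W'\le C\epsilon^{-(l-1)/2}$ such that every $z\in W$ is within $\epsilon\|z\|_*$ of a nonnegative combination of $W'$. The constant depends only on $l$.*

**Proof.** In an Auerbach basis, $\|z\|_\infty\le\|z\|_*\le r\|z\|_\infty$. The vectors $z/\|z\|_\infty$ lie on the $2r$ facets of the unit cube, each of dimension at most $l$.

By the theorem of Bronshtein and Ivanov [4], a compact convex subset of $[-1,1]^l$ is within Hausdorff distance $\epsilon/r$ of the convex hull of $C\epsilon^{-(l-1)/2}$ of its points. Apply this to the convex hull of the normalized vectors on each facet. By Carathéodory's theorem, each selected point is a convex combination of at most $l+1$ normalized vectors. The corresponding members of $W$ form $W'$. ■

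For semialgebraic data we use the following form of the Yomdin–Gromov lemma.

**Lemma 2.3** ([3]) *A semialgebraic set $Z\subset[-1,1]^k$ is the union of the images of at most $C$ semialgebraic $C^2$ maps $\gamma:I_1\times\dots\times I_k\to Z$ with the following properties. Each $I_i$ is $(0,1)$ or a singleton. The first and second derivatives of $\gamma$ are bounded by $C$. The component $\gamma_i(u)$ depends only on $u_1,\dots,u_i$ and is strictly monotone in $u_i$. The constant depends only on the complexity of $Z$.*

The uniformity in the coefficients follows by placing them, after mapping $\mathbb R$ semialgebraically onto $(0,1)$, as leading coordinates and restricting the maps to fibres. Each $\gamma$ is injective, so at most $\dim Z$ of its factors are intervals. In particular, for $\epsilon\le1$, the set $Z$ is covered by $C\epsilon^{-\dim Z}$ sets of diameter at most $\epsilon$.

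Given $h\in(0,1/2]$, a *rounding* of $z\in Z$ is a random vector $z'$ with finitely many values, all in $Z$, such that

$$\|z'-z\|\le Ch,\qquad\|\mathbb E[z']-z\|\le Ch^2. \tag{2.4}$$

**Lemma 2.4** *Let $Z\subset[-1,1]^k$ be semialgebraic of dimension at most $d$, where $d\ge1$. With constants depending only on its complexity, the following hold.*

*(i) There is a set $\Gamma$ of at most $C/h$ first coordinates of points of $Z$ such that every $z\in Z$ has a rounding with $z'_1\in\Gamma$.*

*(ii) For every finite $\Gamma\subset\mathbb R$ there is $Z_h\subset Z$ with $\#Z_h\le C(\#\Gamma+h^{-1})h^{1-d}$ such that every $z\in Z$ has a rounding with values in $Z_h$. Moreover, $z_1$ and all values of $z_1'$ lie in the closure of a single component of $\mathbb R\setminus\Gamma$.*

**Proof.** Take a grid of at most $C/h$ points in $(0,1)$ that contains $h^2$ and $1-h^2$ and has gaps at most $h$. Round a number between two consecutive grid points to these two points at random, preserving its mean. Move any other number in $(0,1)$ to the nearest grid point, which is within $h^2$.

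Let $z=\gamma(u)$ as in Lemma 2.3, and let $u'$ arise by rounding some interval coordinates of $u$. By Taylor's formula, $z'=\gamma(u')$ satisfies (2.4).

For (i), round only $u_1$. Since $\gamma_1$ depends on $u_1$ alone, each map contributes at most $C/h$ values of $z_1'$.

For (ii), add to the grid for $u_1$ the at most $\#\Gamma$ points of $\gamma_1^{-1}(\Gamma)$, and round all interval coordinates. There are at most $d$ of them, which gives the bound on $\#Z_h$. The last assertion holds because $\gamma_1$ is continuous and monotone, and is constant if $I_1$ is a singleton. ■

### 2.2 Approximation of the ambiguity set

In this subsection we assume that, for some $q>1$ and $R>0$,

$$\sup_{P\in\mathcal P}\mathbb E_P[\|\xi\|^q]\le R^q. \tag{2.5}$$

This holds for every bounded support, and for ambiguity sets on $\mathbb R^m$ that bound the mean and the covariance.

**Lemma 2.5** *For each $\epsilon>0$ there is a finite $\mathcal Q\subset\mathcal P^\circ$ such that $\mathbb H_K(\mathcal P,\mathcal P_N)\le\epsilon+\mathbb D_K(\mathcal Q,\mathcal P_N)$ whenever $\mathcal P_N\neq\emptyset$.*

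**Proof.** By (2.5), $\mathcal P$ is totally bounded under $d_K$. Let $\mathcal Q$ be a finite $\epsilon$-net of $\mathcal P^\circ$. The closure of $\mathcal P_N$ is a compact convex subset of a simplex, so the minimax theorem [14] gives, for $P\in\mathcal P$,

$$\inf_{Q\in\mathcal P_N}d_K(P,Q)=\sup_{g\in\mathscr L}\inf_{Q\in\mathcal P_N}\big(\mathbb E_P[g]-\mathbb E_Q[g]\big).$$

For each $g$, Richter's theorem lets us replace $P$ by a member of $\mathcal P^\circ$. The right side is therefore at most $\mathbb D_K(\mathcal P^\circ,\mathcal P_N)\le\epsilon+\mathbb D_K(\mathcal Q,\mathcal P_N)$. Since $\mathcal P_N\subset\mathcal P$, the claim follows. ■

**Theorem 2.1** *Assume (2.5).*

*(i) There are $C,N_0$, depending only on $m,l,q$, such that for each $N\ge N_0$ some $\Xi^N$ satisfies*

$$\mathbb H_K(\mathcal P,\mathcal P_N)\le CR\,N^{-2/(2m+l-1)}.$$

*(ii) If $\varphi$ is the restriction to $\Xi$ of a semialgebraic map on $\mathbb R^m$, the bound improves to $CR\,N^{-1/m}$. Here $C,N_0$ depend only on $q$ and the complexity of that map.*

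*(iii) Both orders are optimal in the worst case. For (i), this is so even if $\Xi$ is compact, $\mathcal K=\mathbb R^l_-$ and the Slater condition holds: a matching lower bound holds for a continuous $\varphi$ depending on $N$, and for one Borel $\varphi$ independent of $N$.*

Thus the rate $N^{-1/m}$ holds with one constant for all polynomial moment systems of a given size and degree, however degenerate they are.

**Proof of Theorem 2.1.** For the upper bounds, rescale so that $R=1$ and fix $\epsilon\in(0,1]$. Take $\mathcal Q$ from Lemma 2.5 and apply Lemma 2.1 to it. Let $F$ be the finite set of all atoms of members of $\mathcal Q$. Then $\Phi(F)\subset V$.

*Part (i).* Let $j_0\ge0$ be the least integer with $\epsilon2^{j_0(q-1)}\ge1$. Consider the open unit ball, indexed by $j=0$, and the shells $\{2^{j-1}\le\|\xi\|<2^j\}$ for $1\le j\le j_0$. Split the $j$th set into at most $C(\epsilon2^{j(q-1)})^{-m}$ Borel cells of diameter at most $\epsilon2^{(j-1)q}$.

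Let $\pi$ map each cell to one of its points, and map $\{\|\xi\|\ge2^{j_0}\}$ to $0$. Then $\pi$ takes at most $C\epsilon^{-m}$ values and $\|\pi(\xi)-\xi\|\le\epsilon(1+\|\xi\|^q)$. Hence

$$\mathbb E_P\|\pi(\xi)-\xi\|\le2\epsilon,\qquad\mathbb E_P\|\pi(\xi)\|\le3\qquad(P\in\mathcal P). \tag{2.6}$$

For each value $y$ of $\pi$, define a norm on $V$ by $\|z\|_y:=|z|_V+\|y\|\,|z_0|$, where $z_0$ is the mass coordinate of $z\in\mathbb R^{1+l}$. Apply Lemma 2.2 to $\Phi(F\cap\pi^{-1}(y))$ in this norm, and pick a preimage in $F\cap\pi^{-1}(y)$ of each selected vector. These points and $\Xi^*$ are the nodes. There are at most $C\epsilon^{-m-(l-1)/2}$ of them.

Let $P\in\mathcal Q$, let $p\delta_\xi$ be one of its atoms, and put $y=\pi(\xi)$. By Lemma 2.1(i) and (2.6), $\|p\Phi(\xi)\|_y\le5$. So some measure $\mu_\xi\ge0$ on the selected points of $\pi^{-1}(y)$ satisfies

$$\Big\|\int\Phi\,d(\mu_\xi-p\delta_\xi)\Big\|_y\le5\epsilon.$$

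Let $\mu$ be the sum of these at most $l+2$ measures. Since $|g(y)|\le\|y\|$ for $g\in\mathscr L$,

$$\Big|\int\Phi\,d(\mu-P)\Big|_V\le C\epsilon,\qquad\Big|\int g\circ\pi\,d(\mu-P)\Big|\le C\epsilon.$$

Corollary 2.1 and (2.6) give $Q\in\mathcal P_N$ with $|\mathbb E_Q[g\circ\pi]-\mathbb E_P[g\circ\pi]|\le C\epsilon$ for all $g\in\mathscr L$. Applying (2.6) to both $P$ and $Q$ yields $d_K(P,Q)\le C\epsilon$. By Lemma 2.5, $\mathbb H_K(\mathcal P,\mathcal P_N)\le C\epsilon$. It remains to take $\epsilon$ to be a suitable multiple of $N^{-2/(2m+l-1)}$.

*Part (ii).* By decreasing $q$ we may assume that it is rational. On the semialgebraic set $D:=\{\xi\in\mathbb R^m:\Phi(\xi)\in V\}$, which contains $F$, define

$$\sigma:=(1+\|\xi\|)^{-q},\quad\theta:=(1+\|\xi\|)^{1-q},\quad b:=\frac1{\max\{1,\sigma|\Phi|_V\}},\quad w:=b\sigma.$$

Put $\Psi:=(\sigma\xi,\theta,b,w\Phi)$, with the last block written in the basis of Lemma 2.1. The set $\Psi(D)$ is semialgebraic of dimension at most $m$, and all its coordinates lie in $[-1,1]$. By Lemma 2.3 there is $F'\subset F$ with $\#F'\le C\epsilon^{-m}$ such that each $\xi\in F$ has a partner $\xi'\in F'$ with $\|\Psi(\xi)-\Psi(\xi')\|\le\epsilon$. The nodes are $F'\cup\Xi^*$.

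Let primes denote values at $\xi'$, and let $g\in\mathscr L$. If $\|\xi'\|\le\|\xi\|$, then

$$\|\xi'\|(\sigma'-\sigma)\le q\int_{\|\xi'\|}^{\|\xi\|}(1+s)^{-q}\,ds=\frac q{q-1}(\theta'-\theta),$$

and therefore

$$|\sigma g(\xi)-\sigma'g(\xi')|\le\|\sigma\xi-\sigma'\xi'\|+2\|\xi'\|(\sigma'-\sigma)\le C\epsilon.$$

The other case is symmetric. Since $|\sigma g|\le1$ and $|b-b'|\le\epsilon$, we obtain $|wg(\xi)-w'g(\xi')|\le C\epsilon$.

An atom $p\delta_\xi$ of $P\in\mathcal Q$ satisfies $p/w=\max\{p/\sigma,\ p|\Phi(\xi)|_V\}\le2^q$, by (2.5) and Lemma 2.1(i). Replace it by $(p/w)w'\delta_{\xi'}$. The resulting measure $\mu$ has $|\int\Phi\,d(\mu-P)|_V\le C\epsilon$ and $|\int g\,d(\mu-P)|\le C\epsilon$ for all $g\in\mathscr L$. Corollary 2.1 and Lemma 2.5 give $\mathbb H_K(\mathcal P,\mathcal P_N)\le C\epsilon$, which proves (ii).

*Part (iii).* If $\Xi=[0,1]^m$, $\varphi\equiv-1$ and $\mathcal K=\mathbb R_-$, then $\mathcal P$ contains every Dirac measure. A volume comparison gives the lower bound $cN^{-1/m}$.

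For the other order, let $\Xi:=[0,1]^m\cup\{\zeta_1,\dots,\zeta_l\}$ with $\zeta_j:=(j+1,0,\dots,0)$. Put $U:=\{u\in\mathbb R^l_+:\|u\|=1\}$ and let $\epsilon\le1/(2l+2)$. Choose a map $u:[0,1]^m\to U$ that takes some strictly positive value and whose graph is $\epsilon$-dense in $[0,1]^m\times U$. A continuous choice is obtained by prescribing finitely many values and extending, since $U$ is homeomorphic to a simplex. Prescribing countably many values gives a Borel choice that serves for all $\epsilon$. Let $\varphi:=-u$ on the cube, and let $\varphi(\zeta_j)$ be the $j$th unit vector. The Slater condition holds.

Suppose that $\mathbb H_K(\mathcal P,\mathcal P_N)<\epsilon$. Fix $\bar\xi$ in the cube and write $\bar u=u(\bar\xi)$. The probability measure $P$ proportional to $\delta_{\bar\xi}+\sum_j\bar u_j\delta_{\zeta_j}$ belongs to $\mathcal P$. Take $Q\in\mathcal P_N$ with $d_K(P,Q)<\epsilon$. The indicator of the cube is 1-Lipschitz on $\Xi$, so $Q([0,1]^m)\ge1/(2l+2)$.

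Define $g(\xi):=1+\|\xi-\bar\xi\|$ on the cube and $g(\zeta_j):=-\bar u_j$. This function is $C$-Lipschitz and $\mathbb E_P[g]=0$. Since $\mathbb E_Q[\bar u^T\varphi]\le0$,

$$\int_{[0,1]^m}\Big(\|\xi-\bar\xi\|+\tfrac12\|u(\xi)-\bar u\|^2\Big)\,dQ=\mathbb E_Q[g+\bar u^T\varphi]\le C\epsilon.$$

Thus some node $\xi$ has $\|\xi-\bar\xi\|\le C\epsilon$ and $\|u(\xi)-\bar u\|\le C\sqrt\epsilon$. As the graph of $u$ is $\epsilon$-dense, $[0,1]^m\times U$ is covered by $N$ products of balls with radii $C\epsilon$ and $C\sqrt\epsilon$. Hence $1\le CN\epsilon^{m+(l-1)/2}$. This fails for $\epsilon=cN^{-2/(2m+l-1)}$ with $c=c(m,l)$ small. ■

For prescribed nodes, the next result extends [7, Theorem 2.2] to a necessary and sufficient condition. Let $\Xi_0$ be the set of points that are atoms of some member of $\mathcal P$. Under the Slater condition of [7], $\Xi_0=\Xi$.

**Proposition 2.1** *Let $\Xi$ be compact and $\varphi$ continuous. For any sequence of node sets, $\mathbb H_K(\mathcal P,\mathcal P_N)\to0$ if and only if $\mathbb D(\Xi_0,\Xi^N\cap\Xi_0)\to0$.*

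**Proof.** Members of $\mathcal P_N$ are supported on $\Xi^N\cap\Xi_0$, so

$$P(\{\xi\})\,d(\xi,\Xi^N\cap\Xi_0)\le\mathbb H_K(\mathcal P,\mathcal P_N)\qquad(P\in\mathcal P).$$

If the right side tends to zero, the distances $d(\xi,\Xi^N\cap\Xi_0)$ tend to zero pointwise on $\Xi_0$. The convergence is uniform because they are 1-Lipschitz and $\Xi_0$ is totally bounded.

Conversely, choose $\zeta_1,\dots,\zeta_r\in\Xi_0$ whose images under $\Phi$ form a basis of $\operatorname{span}\Phi(\Xi_0)$. Some finitely supported $P_0\in\mathcal P$ charges all of them: average measures that charge each one, and apply Richter's theorem to the part outside these points.

For $P\in\mathcal P^\circ$ and $\lambda\in(0,1)$, move each atom of $(1-\lambda)P+\lambda P_0$ to a nearest point of $\Xi^N\cap\Xi_0$. The error in the $\Phi$-moments lies in $\operatorname{span}\Phi(\Xi_0)$ and tends to zero. For large $N$ it can be removed by changing the weights of the moved points $\zeta_j$ by $o(1)$, which keeps them positive. Letting $\lambda\downarrow0$ gives $\inf_{Q\in\mathcal P_N}d_K(P,Q)\to0$. Lemma 2.5 completes the proof. ■

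## 3 Stability analysis

For Lipschitz $G$ and $Y$, Theorem 2.1 bounds $v-v_N$, but in general this route cannot give more than $N^{-1/m}$. To do better we use the form of $H$. The upper bounds below use finitely many thresholds. They remain true if nodes or thresholds are added, in particular for the choice $T^N=T$ made in [7].

### 3.1 The relaxed program

**Assumption 3.1** *(a) $\Xi,\varphi,\mathcal K,Y,T$ are semialgebraic, $\varphi$ is bounded, and $\Xi\subset\mathbb B$. (b) For some $L>0$ we have $T\subset[-L,L]$ and $|Y|\le L$. For each $x\in X$, the function $G(x,\cdot)$ extends to $\mathbb B$ so that it is bounded by $L$ and $L$-Lipschitz, and $G(x,\cdot)-L\|\cdot\|^2$ is concave.*

Any bounded support can be rescaled into $\mathbb B$. The outcome need be neither semialgebraic nor differentiable. For instance, it may be any function that is concave in $\xi$, uniformly bounded and uniformly Lipschitz.

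**Theorem 3.1 (Second order stability)** *Under Assumption 3.1 there are $C,N_0$, depending only on the complexity of the data in (a), with the following property. For each $N\ge N_0$ there are $\Xi^N$ and $T^N$, depending only on those data and $L$, such that $\#T^N\le CN^{1/m}$ and:*

*(i) $0\le v(x)-v_N(x)\le\epsilon_N:=CL\,N^{-2/m}$ for all $x\in X$;*

*(ii) if $G$ is concave in $x$ and $v(\hat x)\le\tau-\gamma$ for some $\hat x\in X$ and $\gamma>0$, then $\mathbb H(\mathcal F_N,\mathcal F)\le\operatorname{diam}(X)\,\epsilon_N/\gamma$.*

*The order $N^{-2/m}$ is optimal in the worst case in both assertions.*

If $\tau>0$ and the unrelaxed program is feasible, (ii) applies with $\gamma=\tau$.

The obstacle to a second order estimate is the concave kink of $H$ along $\{Y=t\}$, which moves with $t$. We first round the threshold and the distribution together, and then align the nodes with the remaining kinks.

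**Proof of Theorem 3.1.** Dividing $G,Y,t$ by $L$, we may assume $L=1$. Fix $h\in(0,1/2]$ and $x\in X$, and put $g(t,\xi):=(t-G(x,\xi))_+$. On $[-1,1]\times\mathbb B$ this function is bounded and Lipschitz. Moreover, $g+\|\xi\|^2$ is convex, being a maximum of two convex functions.

Let $(a,t,\xi)\in[0,1]\times[-1,1]\times\mathbb B$, and let $(a',t',\xi')$ be a random point of this set that approximates it as in (2.4). By Jensen's inequality,

$$\mathbb E[g(t',\xi')]\ge g(\mathbb Et',\mathbb E\xi')-\mathbb E\|\xi'-\mathbb E\xi'\|^2\ge g(t,\xi)-Ch^2.$$

Combining this with the identity

$$a'b'-ab=a(b'-b)+b(a'-a)+(a'-a)(b'-b) \tag{3.7}$$

gives

$$\mathbb E[a'g(t',\xi')]\ge a\,g(t,\xi)-Ch^2. \tag{3.8}$$

*Step 1: thresholds.* Let $k=l+2$. Let $Z$ consist of all $(t,p_1,\dots,p_k,\xi_1,\dots,\xi_k,y)$ such that $t\in T$, $p$ is a probability vector, $\xi_i\in\Xi$, and

$$\sum_ip_i\varphi(\xi_i)\in\mathcal K,\qquad 2y=\sum_ip_i(t-Y(\xi_i))_+ .$$

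Let $T^N\subset T$ be the set that Lemma 2.4(i) provides for $Z$. It has at most $C/h$ points.

A point of $Z$ describes a pair $(t,P)\in T\times\mathcal P^\circ$ with $\mathbb E_P[H(x,t,\xi)]=\sum_ip_ig(t,\xi_i)-2y$. By (3.8) and (2.4), rounding lowers this quantity by at most $Ch^2$ on average. Every realization lies in $Z$, so it satisfies the moment condition exactly. Choosing the best realization and using Richter's theorem, we obtain

$$v(x)\le\max_{t\in T^N}\sup_{P\in\mathcal P^\circ}\mathbb E_P[H(x,t,\xi)]+Ch^2. \tag{3.9}$$

*Step 2: nodes.* Since $\varphi$ is bounded, Lemma 2.1 applies to $\mathcal Q=\mathcal P^\circ$. On $D:=\{\xi\in\Xi:\Phi(\xi)\in V\}$ put $w:=1/\max\{1,|\Phi|_V\}$. Apply Lemma 2.4(ii), with $\Gamma=T^N$ and $d=m$, to

$$\{(Y(\xi),\ \xi,\ w(\xi),\ w(\xi)\Phi(\xi)):\xi\in D\},$$

writing the last block in the basis of $V$. The nodes are the $\xi$-components of the selected points, together with $\Xi^*$. There are at most $Ch^{-m}$ of them.

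Let $t\in T^N$, $P\in\mathcal P^\circ$, and let $p\delta_\xi$ be an atom of $P$. Then $\xi\in D$ and $p/w(\xi)\le2$. With $\xi'$ denoting the $\xi$-component of the rounding, put

$$\mu_\xi:=\frac p{w(\xi)}\,\mathbb E[w(\xi')\delta_{\xi'}].$$

By (2.4), $|\int\Phi\,d(\mu_\xi-p\delta_\xi)|_V\le Ch^2$. By (3.8) with $t'=t$ and $a=w(\xi)$, we have $\int g(t,\cdot)\,d\mu_\xi\ge p\,g(t,\xi)-Ch^2$.

The number $Y(\xi)$ and all values of $Y(\xi')$ lie on the same closed side of $t$. So $(t-Y)_+$ equals $t-Y$ at all these points, or vanishes at all of them. In either case, (3.7) applied to the product $wY$ and (2.4) give

$$\Big|\int(t-Y)_+\,d(\mu_\xi-p\delta_\xi)\Big|\le Ch^2.$$

Sum over the atoms and apply Corollary 2.1, noting that $|H|\le2$. This gives $Q\in\mathcal P_N$ with $\mathbb E_Q[H(x,t,\xi)]\ge\mathbb E_P[H(x,t,\xi)]-Ch^2$. Together with (3.9), this proves (i) when $h$ is a suitable multiple of $N^{-1/m}$.

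*Step 3: feasible sets.* Under the hypotheses of (ii), $v$ is convex. Let $x\in\mathcal F_N$ and $\lambda:=\epsilon_N/(\epsilon_N+\gamma)$. Since $v(x)\le\tau+\epsilon_N$, the point $(1-\lambda)x+\lambda\hat x$ lies in $\mathcal F$. This proves (ii).

*Step 4: optimality.* Take $\Xi=\mathbb B$, let $\mathcal P$ contain all distributions on $\Xi$, and put $Y=0$ and $T=\{0\}$. For $x=(x_0,z)\in X:=[-2,1]\times\mathbb B$, let $G(x,\xi):=x_0-2z^T\xi+\|\xi\|^2$. Then

$$v(x)=(\|z\|^2-x_0)_+,\qquad v_N(x)=\big(\|z\|^2-x_0-d(z,\Xi^N)^2\big)_+ .$$

For any nodes, some $z$ has $d(z,\Xi^N)^2\ge\delta:=cN^{-2/m}$, where $c\le1$. For $\tau\in(0,1]$, take $x_0=\|z\|^2-\tau-\delta$. Then $v_N(x)\le\tau$ and $v(x)=\tau+\delta$. Since $v$ is 3-Lipschitz, $d(x,\mathcal F)\ge\delta/3$. ■

### 3.2 The unrelaxed program

The bound in Theorem 3.1(ii) with $\gamma=\tau$ blows up as $\tau\downarrow0$. We now give one that does not.

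**Assumption 3.2** *(a) $\Xi,\varphi,\mathcal K,Y,T$ are semialgebraic, and possibly unbounded. (b) $G=\min_{1\le j\le J}G_j$, where each $G_j(x,\xi)$ is affine in $x$ with coefficients semialgebraic in $\xi$. (c) $\sup_{P\in\mathcal P}\mathbb E_P|G(x,\xi)-Y(\xi)|<\infty$ for each $x\in X$.*

**Theorem 3.2 (Stability without constraint qualification)** *Let Assumption 3.2 hold, let $\tau\ge0$, and suppose that $\mathcal F\ne\emptyset$. There are $C,N_0$, depending only on $n$, $J$ and the complexity of the data, such that for each $N\ge N_0$ some $\Xi^N$ and $T^N$ with $\#T^N\le CN^{1/(m+1)}$ satisfy*

$$\mathbb H(\mathcal F_N,\mathcal F)\le C\operatorname{diam}(X)\,N^{-2/(m+1)}.$$

Here the nodes and thresholds may depend on $G$, $X$ and $\tau$, but not on $f$.

**Proof.** *Step 1: normalization.* We may assume that $X$ is not a singleton and, passing to its affine hull, that it has interior points. Since $|H|\le|G-Y|$, the function $v$ is finite on $X$. By Richter's theorem it is a supremum of affine functions, so it is convex and lower semicontinuous.

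Consequently the sets $\{x\in X:v(x)\le\tau'\}$, $\tau'>\tau$, have interior points and converge to $\mathcal F$ in the Hausdorff distance as $\tau'\downarrow\tau$. Raising $\tau$ enlarges $\mathcal F_N$, and our constants will not depend on $\tau$. For a given $N$ we may therefore replace $\tau$ by a sufficiently close $\tau'$, and assume that $\mathcal F$ has interior points. By John's theorem [8], an affine change of the variable $x$ then gives

$$\mathbb B\subset\mathcal F\subset n\mathbb B.$$

Let $\Omega:=\Xi\times\{0,\dots,J\}$. For $t\in T$ define affine functions of $x$ by

$$\alpha_t(\xi,0):=-(t-Y(\xi))_+-\tau,\qquad\alpha_t(\xi,j):=t-G_j(\cdot,\xi)+\alpha_t(\xi,0)\quad(j\ge1).$$

Then $H(x,t,\xi)-\tau=\max_j\alpha_t(\xi,j)(x)$. Identify affine functions with their coefficients, and put $\Phi_t:=(1,\varphi,\alpha_t):\Omega\to\mathbb R^k$, where $k=l+n+2$.

Call a nonzero finitely supported measure $\nu\ge0$ on $\Omega$ *admissible* if $\int\varphi\,d\nu/\nu(\Omega)\in\mathcal K$, and call $\int\alpha_t\,d\nu$ its *cut* at $t$. Admissibility is preserved under sums and positive multiples. By Richter's theorem, $x\in X$ lies in $\mathcal F$ if and only if all cuts are nonpositive at $x$. Likewise, on $\mathcal F_N$ every cut with $t\in T^N$ and $\nu$ supported on $\Xi^N\times\{0,\dots,J\}$ is nonpositive.

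Every cut is nonpositive on $\mathbb B$. Hence every nonzero cut is a positive multiple of $u^Tx-1$ for some $u\in\mathbb B$. Let $U_t$ be the set of $u$ such that $u^Tx-1$ is a cut at $t$. Each cut comes from a measure with at most $k$ atoms, so

$$Z:=\{(t/(1+|t|),\,u):t\in T,\ u\in U_t\}$$

is semialgebraic of bounded complexity. If $Z$ is empty, then $\mathcal F=X$ and there is nothing to prove. Otherwise Lemma 2.4(i) gives $T^N\subset T$ with $\#T^N\le C/h$ such that

$$\bigcup_{t\in T}U_t\subset\operatorname{conv}\Big(\bigcup_{t\in T^N}U_t\Big)+Ch^2\,\mathbb B. \tag{3.10}$$

*Step 2: nodes for one threshold.* Fix $t\in T^N$. Choose a finite $h^2$-net of $U_t$. For each of its points $u$, choose an admissible measure with at most $k$ atoms whose cut is $u^Tx-1$. Apply Lemma 2.1 to $\Phi_t$ and this finite family $\mathcal Q$. Then apply Lemma 2.4(ii), with $\Gamma=\emptyset$ and $d=m$, to

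$$\{\Phi_t(s)/|\Phi_t(s)|_V:\ s\in\Omega,\ \Phi_t(s)\in V\},$$

written in the basis of $V$. Pick one preimage in $\Omega$ of each selected point and add the atoms of $\bar\nu$. This gives a set $\Omega_t$ of at most $Ch^{-m}$ points.

Let $\nu\in\mathcal Q$ have the cut $u^Tx-1$. For each of its atoms $s$, the vector $\nu(\{s\})\Phi_t(s)$ has norm at most 2. By (2.4), it is within $Ch^2$ of a nonnegative combination of the selected points. Thus some $\mu\ge0$ on $\Omega_t$ satisfies $|\int\Phi_t\,d(\nu-\mu)|_V\le\eta:=Ch^2$. Lemma 2.1(ii) now gives $\rho\ge0$ on $\Omega_t$ with

$$\int\Phi_t\,d(\mu+\rho)=\int\Phi_t\,d(\nu+\eta\bar\nu).$$

So $\mu+\rho$ is admissible. If $u_j^Tx-1$ is the cut of $\nu_j$, then the cut of $\mu+\rho$ is $(1+r\eta)(\tilde u^Tx-1)$, where

$$\tilde u=\frac{u+\eta\sum_ju_j}{1+r\eta},\qquad\|\tilde u-u\|\le2r\eta .$$

*Step 3: conclusion.* Let $\Xi^N$ be the projection of $\bigcup_{t\in T^N}\Omega_t$ to $\Xi$. It has at most $Ch^{-m-1}$ points. Let $x\in\mathcal F_N$. By Step 2 and (3.10), with $\delta=Ch^2$,

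$$u^Tx\le1+\delta\|x\|\qquad\text{for all }u\in\bigcup_{t\in T}U_t.$$

The point $y:=x/(1+\delta\|x\|)$ lies in $X$ and satisfies every cut. Hence $y\in\mathcal F$ and $\|y\|\le n$. When $n\delta\le1/2$, this forces $\|x\|\le2n$, so $x-y=\lambda y$ with $0\le\lambda\le2n\delta$.

Both $y$ and the new origin belong to $X$. In the original coordinates, therefore, $d(x,\mathcal F)\le2n\delta\operatorname{diam}(X)$. Taking $h$ to be a suitable multiple of $N^{-1/(m+1)}$ completes the proof. ■

The passage from feasible sets to values and solutions is standard; compare [11].

**Corollary 3.1** *Let $\Delta_N$ be the bound on $\mathbb H(\mathcal F_N,\mathcal F)$ in Theorem 3.1(ii) or Theorem 3.2, under the respective hypotheses. If $f$ is $L_f$-Lipschitz on $X$, then $0\le\vartheta-\vartheta_N\le L_f\Delta_N$. If also $f(x)\ge\vartheta+\kappa\,d(x,S)^2$ on $\mathcal F$ for some $\kappa>0$, then $\mathbb D(S_N,S)\le\Delta_N+\sqrt{L_f\Delta_N/\kappa}$.*

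**Proof.** For $x\in S_N$ take $y\in\mathcal F$ with $\|x-y\|\le\Delta_N$. Both claims follow from $\vartheta\le f(y)\le\vartheta_N+L_f\Delta_N\le\vartheta+L_f\Delta_N$. ■

We finally show that the loss of one dimension between Theorems 3.1 and 3.2 cannot be avoided. The dimensions $n$ and $l$ of the examples grow with $k$.

**Theorem 3.3 (Optimality of the exponent)** *For all integers $m\ge1$ and $k\ge4$ there is a feasible instance of (1.1), with $\tau=0$, compact $\Xi$, continuous data, $\mathcal K=\mathbb R^l_-$ and an interval $T\supset Y(\Xi)$, that satisfies Assumptions 3.1 and 3.2 and has the following property. For some $c>0$, all $N$, and all choices of $\Xi^N$ and $T^N$,*

$$\mathbb H(\mathcal F_N,\mathcal F)\ge c\,N^{-2/(m+1-3/k)}.$$

By Theorem 3.1, the same instance admits the faster rate $N^{-2/m}$ for every fixed $\tau>0$.

**Proof.** *Step 1: an auxiliary constraint.* Let

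$$x=(x_0,s,z)\in X:=[-1,km+1]\times[0,1]\times[0,1]^{km},$$

where $z=(z_1,\dots,z_k)$ and $z_i\in\mathbb R^m$. Let $D_1,\dots,D_k$ be disjoint translates of $[0,2]^m$, with union $D$. We identify a point of $D_i$ with its local coordinate $y\in[0,2]^m$. With $e=(1,0,\dots,0)$, define for $y\in D_i$ and $t\in[0,1]$

$$\psi(x,y,t):=\frac{t^{2k}}k(2st-t^2-x_0)+2t^kz_i^T(y-te)-\|y-te\|^2.$$

For $y_i\in D_i$ and $t>0$, put $\eta_i:=(y_i-te)/t^k$. Then

$$\sum_{i=1}^k\psi(x,y_i,t)=t^{2k}\big(s^2+\|z\|^2-x_0-(s-t)^2-\|z-\eta\|^2\big). \tag{3.11}$$

At $t=0$ the sum is nonpositive.

*Step 2: realization as a dominance constraint.* Expand $\psi$ in the monomials of $y$ on each cube, extended by zero to the other cubes. These monomials are nonnegative. Scale them so that their sum is at most one, and add the complementary function with coefficient zero. For small $\kappa>0$ we obtain

$$\kappa\psi(x,y,t)=\sum_{j=0}^Mb_j(y)c_j(x,t),\qquad b_j\ge0,\quad\sum_jb_j=1\ \text{ on }D.$$

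Each $c_j$ is a polynomial, affine in $x$, with $|c_j|\le\frac12$ and $|\partial_tc_j|\le\frac12$ on $X\times[0,1]$.

Let $\Xi\subset\mathbb R^m$ be a disjoint union of $D$, closed unit segments $I_0,\dots,I_M$ with coordinate $u\in[0,1]$, and a point $\omega$. Define $\mathcal P$ by

$$P(D_i)=\frac2{5k}\quad(1\le i\le k),\qquad P(I_j)=\int_Db_j\,dP\quad(0\le j\le M),$$

writing each equality as two inequalities. These conditions force $\sum_jP(I_j)=2/5$ and $P(\{\omega\})=1/5$. Put $T:=[-2,1]$ and

$$(Y,G):=\begin{cases}(0,\ 0)&\text{on }D,\\ (u,\ u/2-1-c_j(x,u))&\text{on }I_j,\\ (-2,\ 1)&\text{at }\omega.\end{cases}$$

The data are polynomial on each of finitely many disjoint compact pieces. They therefore extend smoothly, and after rescaling $\xi$ both assumptions hold.

On the segments, $G\in[-3/2,0]$. The function $t\mapsto\mathbb E_P[H(x,t,\xi)]$ thus vanishes at $-2$. It is convex on $[-2,0]$, because $Y$ takes no value in $(-2,0)$. So the constraints with $t<0$ follow from the one with $t=0$.

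For $t\in[0,1]$, we have $H=t/2+1+c_j(x,u)-|t-u|/2$ on $I_j$, and $H=-(t+2)$ at $\omega$. Hence

$$\mathbb E_P[H(x,t,\xi)]=\sum_j\int_{I_j}\Big(c_j(x,u)-\tfrac12|t-u|\Big)\,dP\le\kappa\int_D\psi(x,y,t)\,dP, \tag{3.12}$$

with equality if the mass on every segment sits at $u=t$.

By (3.11) and (3.12), every $x\in X$ with $x_0\ge s^2+\|z\|^2$ is feasible. Taking $y_i=te+t^kz_i$ and letting $t\to s$ within $(0,1]$ shows the converse. Thus

$$\mathcal F=\{x\in X:x_0\ge s^2+\|z\|^2\}.$$

By (3.12) again, if $x\in X\setminus\mathcal F_N$, then (3.11) is positive for some $t\in(0,1]$ and some nodes $y_i\in D_i$.

*Step 3: counting nodes.* Let $\Lambda$ be a Lipschitz constant of $s^2+\|z\|^2-x_0$ on $X$. Suppose that $\mathbb H(\mathcal F_N,\mathcal F)<h^2/\Lambda$ for some $h\in(0,1]$. For every $(s,z)$, the point with $x_0=s^2+\|z\|^2-h^2$ then lies outside $\mathcal F_N$. So there are $t\in(0,1]$ and nodes $y_i\in D_i$ with

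$$|s-t|<h,\qquad\|z-\eta\|<h.$$

Fix $s\le h^{1/k}$. Then $t^k\le2^kh$, and these nodes satisfy $\|y_i-se\|\le C_1h$, where $C_1:=1+2^k(\sqrt m+1)$. Let $N_s$ be the number of nodes in $D$ whose local coordinate is within $C_1h$ of $se$.

For a fixed tuple of nodes, $\eta$ lies in the span of $(y_1,\dots,y_k)$ and $(e,\dots,e)$, whatever the value of $t$. The $h$-neighbourhood of this subspace meets $[0,1]^{km}$ in volume at most $Ch^{km-2}$. Every $z$ must be covered, so $N_s^k\,Ch^{km-2}\ge1$. That is,

$$N_s\ge c\,h^{-m+2/k}.$$

There are at least $h^{1/k-1}/(3C_1)$ multiples $s$ of $3C_1h$ in $[0,h^{1/k}]$, and they count disjoint sets of nodes. Therefore $N\ge c\,h^{-(m+1-3/k)}$. This fails when $h$ is a small enough multiple of $N^{-1/(m+1-3/k)}$, which proves the theorem. ■

## 4 Numerical considerations

Suppose that $\mathcal K=\mathbb R^l_-$ and $\mathcal P_N\neq\emptyset$. As in [7, Section 4], linear programming duality turns (1.3) into

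$$\min_{x\in X,\ \lambda_t\ge0}\ f(x)\quad\text{s.t.}\quad H(x,t,\xi)-\lambda_t^T\varphi(\xi)\le\tau\qquad(t\in T^N,\ \xi\in\Xi^N).$$

This step needs no Slater condition. Under Assumption 3.1, accuracy $\epsilon$ in the constraint function is reached with $O(\epsilon^{-m/2})$ nodes and $O(\epsilon^{-1/2})$ thresholds. This makes $O(\epsilon^{-(m+1)/2})$ constraints, compared with $O(\epsilon^{-(m+1)})$ from estimates that are linear in both mesh sizes.

Our upper bounds assert the existence of good nodes. The constants coming from Lemma 2.3 may be large, and we do not give an efficient algorithm for finding the nodes.
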